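\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage,mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BT}{\mathbb{T}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
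\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Worst-Case Barron Norms and Network Widths\\ for Elliptic PDEs on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Huang proved that two-layer networks of width $d^{C|\log\varepsilon|}$ approximate, to $H^1$-error $\varepsilon$, the solutions of homogeneous Dirichlet and Neumann problems on $(0,1)^d$ whose data have bounded sine and cosine Barron norms. We work under their assumptions, with fixed ellipticity and entrywise Barron bounds. We show that the exact solution is a Barron function, without any smallness condition, and that its worst-case Barron norm is $d^{d/2+o(d)}$. For $\varepsilon\le\exp(-Cd\sqrt{\log d})$, the worst-case width of a cosine network is $d^{d+o(d)}\varepsilon^{-2d/(d+2)}$. The lower bound extends to arbitrary $H^1_{\mathrm{loc}}$ activations and unrestricted weights, with exponent $2(d-1)/(d+2)$. For the Dirichlet problem, the worst-case width over all dimensions is $\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$. For neither problem is the width polynomial in $d$ and $1/\varepsilon$ jointly.
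\end{abstract}
\tableofcontents

\section{Introduction}
Neural network solvers are used for partial differential equations (PDEs) in dimensions where grids are unaffordable. A standard justification is the theorem of Barron~\cite{Bar93}: a function whose Fourier transform has a suitable weighted $L^1$-norm $M$ lies within $\varepsilon$ of a two-layer network with about $M^2\varepsilon^{-2}$ neurons, whatever the dimension $d$. To apply it to a PDE, one must bound this norm for the solution or for a good approximation of it.

For elliptic equations with a variable leading coefficient, Chen, Lu and Lu~\cite{CLL21} and Marwah et al.~\cite{MLLR23} did so by following the Barron norm along a convergent iteration. Chen and Huang~\cite{CH25} carried this out for Dirichlet and Neumann problems on the hypercube, using sine, cosine and mixed Barron spaces, and obtained the width $d^{C|\log\varepsilon|}$. This is polynomial in each of $d$ and $1/\varepsilon$ when the other is fixed, but not in both. It arises from $\mathcal O(|\log\varepsilon|)$ iterations, each of which is allowed to multiply the norm by $\mathcal O(d^2)$. This leads to the following question.
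\begin{quote}
\emph{How much of this growth belongs to the solution, and how much to the iteration?}
\end{quote}

\subsection{Contributions}
\label{sec:contributions}
Let $\Omega\coloneqq(0,1)^d$ with $d\ge2$, and let $\CL u\coloneqq-\nabla\cdot(A\nabla u)+cu$. We consider the two problems of~\cite{CH25}.
\begin{itemize}
\item \textbf{The Dirichlet Problem:}
\begin{equation}\label{eq:D}
\CL u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.
\end{equation}
\item \textbf{The Neumann Problem:}
\begin{equation}\label{eq:N}
\CL u=f\ \text{ in }\Omega,\qquad A\nabla u\cdot\mathbf n=0\ \text{ on }\partial\Omega.
\end{equation}
\end{itemize}
Here $\mathbf n$ is the outer normal. The following summarizes Theorems~\ref{thm:reg} and~\ref{thm:width} and Corollary~\ref{cor:main}.

\begin{theorem}[Main Results, Informal Version]
Fix the ellipticity bounds and the Barron bounds on $f$, $c$ and the entries of $A$, as in Assumption~\ref{ass:data}. Measure errors in $H^1(\Omega)$.
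\begin{enumerate}[(1)]
\item For either problem, the solution lies in the Barron space of weight $2$, and its largest possible norm is $d^{d/2+o(d)}$.
\item For either problem and $\varepsilon\le\exp(-Cd\sqrt{\log d})$, the worst-case width of a cosine network with error $\varepsilon$ is $d^{d+o(d)}\varepsilon^{-2d/(d+2)}$. In the same range it is $d^{d+o(d)}\varepsilon^{-2+\mathcal O(1/d)}$ for ReLU networks, and also when each neuron has its own activation in $H^1_{\mathrm{loc}}(\BR)$.
\item For the Dirichlet problem, the supremum over $d$ of each of these widths is $\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$ as $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

Thus the bound of~\cite{CH25} has the correct form when $d$ is a small constant multiple of $|\log\varepsilon|$. It can be improved in smaller dimensions and, for the Dirichlet problem, in much larger ones. The proof has three steps.
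\begin{enumerate}[Step 1.]
\item We prove energy estimates with exponential weights in frequency. The parity of the coefficients permits weights that vary on the scale $d$ in each coordinate. One application of the Cauchy--Schwarz inequality then bounds the Barron norm by $(Cd)^{d/2}$.
\item We show that, for targets of period $1/2$, a sum of ridge functions does little better than a sparse Fourier sum. The proof bounds the rank of a Hankel matrix, so it needs no bound on the weights.
\item We construct a rank-one perturbation of a constant matrix that spreads each mode of the source over about $d$ frequencies in every coordinate.
\end{enumerate}

\begin{example}
The lower bounds apply to the Dirichlet class of~\cite[Example~1.2]{CH25}, in which the eigenvalues of $A$ lie in $[1,1.1]$ and the Barron norms are at most $1.2$. For a suitable constant $C$, that class contains problems that require at least $C^{-d}d^{2d/3}$ neurons at accuracy $C^{-d}$. Hence it admits no width bound of the form $e^{\mathcal O(d)}\varepsilon^{-\mathcal O(1)}$.
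\end{example}

\subsection{Related Work}
Barron regularity with a constant leading coefficient was proved in~\cite{LLW21,CLLZ23}. The closest result for variable $A$ is due to Chen, Huang, Yang and Zhou~\cite{CHYZ26}. On $\BR^d$ they obtain two more Barron derivatives when the \emph{sum} of the Barron norms of the entries of $A-M$, for a constant matrix $M$, is below the ellipticity constant. Their constant is dimension-free under a further smallness condition. Choulli, Lu and Takase~\cite{CLT26} treat a periodic equation in one dimension, also by perturbation. Wojtowytsch~\cite{Woj26} shows that regularity can fail for nonzero boundary data in the ReLU Barron space.

Lower bounds for sums of ridge functions go back to Maiorov~\cite{Mai99}, who projected them onto finite-dimensional spaces. Bounds exponential in $d$ appear in work on depth separation~\cite{ES16,VJOB22}. Closest to Step~2 is the argument of Zhu and Ren~\cite{ZR26}, which maps every ridge function on the cube to a matrix of rank at most one. These works do not concern solutions of PDEs. We use a different matrix, modeled on the classical fact that exponential sums have Hankel matrices of low rank.

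Step~1 is a quantitative Wiener lemma, a subject studied as norm-controlled inversion~\cite{Nik99,GK14}. It uses the exponential conjugation of Combes and Thomas~\cite{CT73} and a norm of Wiener amalgam type~\cite{Fei83}. Step~3 uses Rudin--Shapiro polynomials~\cite{Rud59} and the leading term of geometric optics. The gain of $1/d$ in the approximation rate of cosine networks is known for Barron functions~\cite{SX22}.

\subsection{Organization}
Section~\ref{sec:results} fixes the class of problems and states the results. Section~\ref{sec:proofs} carries out the three steps and assembles them. Two routine proofs are given in Appendix~\ref{app}.

\section{Barron Spaces and Main Results}
\label{sec:results}

\subsection{The Class of Problems}
We use the spaces of~\cite{CH25}. For $k\in\{0,1,\dots\}^d$ and $i\ne j$, set
\begin{gather*}
S_k(x)\coloneqq\prod_{l=1}^d\sin(\pi k_lx_l),\qquad C_k(x)\coloneqq\prod_{l=1}^d\cos(\pi k_lx_l),\\
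M_{k,i,j}(x)\coloneqq\sin(\pi k_ix_i)\sin(\pi k_jx_j)\prod_{l\ne i,j}\cos(\pi k_lx_l).
\end{gather*}
After discarding the zero functions, each family is an orthogonal basis of $L^2(\Omega)$. For $k\in\BZ^d$ we write $e_k(x)\coloneqq e^{\ii\pi k^\top x}$.

\begin{definition}[Barron Norms]
Let $a_k$ be the coefficients of a function in the basis $\{S_k\}$, $\{C_k\}$ or $\{M_{k,i,j}\}$. Its norm in $\CB_s^m$, $\CB_c^m$ or $\CB_{i,j}^m$, respectively, is $\sum_k|a_k|(1+\pi^m|k|^m)$, where $0^0=1$. Its norm in $\CB_e^m$ is the infimum of the same sum over all expansions $\sum_{k\in\BZ^d}a_ke_k$ in $L^2(\Omega)$. We put $\CB_D^m\coloneqq\CB_s^m$ and $\CB_N^m\coloneqq\CB_c^m$.
\end{definition}

Fix $\kappa>1$ and $\ell>1$ throughout. The letter $X\in\{D,N\}$ selects problem~\eqref{eq:D} or~\eqref{eq:N}, and $u^*$ denotes its weak solution.

\begin{assumption}[The Class $\CP_X(d)$]
\label{ass:data}
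The data are real-valued and satisfy the following.
\begin{enumerate}[(1)]
\item The matrix $A(x)$ is symmetric with eigenvalues in $[1,\kappa]$, and $1\le c(x)\le\kappa$.
\item The norms $\|A_{ii}\|_{\CB_c^1}$, $\|A_{ij}\|_{\CB_{i,j}^1}$ for $i\ne j$, and $\|c\|_{\CB_c^2}$ are at most $\ell$.
\item The source satisfies $\|f\|_{\CB_X^0}\le1$.
\end{enumerate}
\end{assumption}
These are Assumptions~2.1, 2.5 and~2.6 of~\cite{CH25}, after multiplying $\CL$ and $f$ by constants. Below, $C$ denotes a positive constant that depends only on $\kappa$ and $\ell$ and may change between occurrences.

\begin{definition}[Worst-Case Width]
A \emph{ridge sum} of width $n\ge0$ is a function
\[
G(x)=\sum_{j=1}^nh_j(w_j^\top x),\qquad w_j\in\BR^d,\quad h_j\in H^1_{\mathrm{loc}}(\BR).
\]
It is a \emph{cosine network} if each $h_j(t)$ has the form $a_j\cos(t+b_j)$, and a \emph{ReLU network} if each has the form $a_j\max(t+b_j,0)$. The parameters are unrestricted. Let $W_X^{\mathrm{ridge}}(d,\varepsilon)$ be the least $n$ such that every problem in $\CP_X(d)$ admits a ridge sum $G$ of width $n$ with $\|u^*-G\|_{H^1(\Omega)}\le\varepsilon$. Define $W_X^{\cos}$ and $W_X^{\mathrm{ReLU}}$ in the same way.
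\end{definition}
Theorems~2.7 and~2.9 of~\cite{CH25} bound all three widths by $d^{C|\log\varepsilon|}$ for $0<\varepsilon<1/2$.

\subsection{Main Results}

\begin{theorem}[Main Result 1]
\label{thm:reg}
Let $d\ge2$ and $X\in\{D,N\}$.
\begin{enumerate}[(1)]
\item For every problem in $\CP_X(d)$, the solution belongs to $\CB_X^2$, and
\[
\|u^*\|_{\CB_X^2}\le5120\,\ell^2d^3\,(32e^4\ell d)^{d/2}\,\|f\|_{\CB_X^0}\le(Cd)^{d/2}.
\]
\item There is a problem in $\CP_X(d)$ for which
\[
\|u^*\|_{\CB_X^2}\ge\|u^*\|_{\CB_e^2}\ge d^{d/2}\exp\bigl(-Cd\sqrt{\log d}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Main Result 2]
\label{thm:width}
There is a constant $C_*=C_*(\kappa,\ell)>0$ such that the following hold for $d\ge2$ and $X\in\{D,N\}$.
\begin{enumerate}[(1)]
\item For $0<\varepsilon<1/2$,
\[
W_X^{\cos}(d,\varepsilon)\le(Cd)^d\varepsilon^{-\frac{2d}{d+2}},\qquad
W_X^{\mathrm{ridge}}(d,\varepsilon)\le W_X^{\mathrm{ReLU}}(d,\varepsilon)\le(Cd)^d\varepsilon^{-2}.
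\]
\item If $r$ is an even integer with $2\le r\le2+\log_3d$, and $0<\varepsilon\le e^{-C_*dr}$, then
\[
W_X^{\cos}(d,\varepsilon)\ge e^{-Cdr}d^{\frac{dr}{r+1}}\varepsilon^{-\frac{2d}{d+2}},\qquad
W_X^{\mathrm{ridge}}(d,\varepsilon)\ge e^{-Cdr}d^{\frac{dr}{r+1}}\varepsilon^{-\frac{2(d-1)}{d+2}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Choice of $r$]
\label{rmk:r}
The value $r=2\lceil\frac12\sqrt{\log d}\,\rceil$ is always admissible. It equals $2$ if $\log d\le4$, and is less than $2+\frac12\log d$ otherwise. For this value,
\[
e^{-Cdr}d^{\frac{dr}{r+1}}\ge d^d\exp\bigl(-C'd\sqrt{\log d}\bigr)
\]
with $C'=C'(\kappa,\ell)$. The two bounds on $W_X^{\cos}$ then differ by a factor $d^{o(d)}$ that does not depend on $\varepsilon$.
\end{remark}

\begin{corollary}
\label{cor:main}
Let $W_X$ be any of the three widths. Implied constants depend only on $\kappa$ and $\ell$.
\begin{enumerate}[(1)]
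\item If $d\to\infty$ and $|\log\varepsilon|/d\to\infty$, then for both boundary conditions
\[
\log W_X(d,\varepsilon)=(1+o(1))\bigl(d\log d+2|\log\varepsilon|\bigr).
\]
\item We have $W_D(d,\varepsilon)=0$ for $d\ge2\log_2(1/\varepsilon)$. As $\varepsilon\to0$,
\[
\sup_{d\ge2}W_D(d,\varepsilon)=\varepsilon^{-\Theta(\log\log(1/\varepsilon))}.
\]
\item For all sufficiently small $\varepsilon$ and all $d\ge|\log\varepsilon|/(2C_*)$, we have $W_N(d,\varepsilon)\ge\varepsilon^{-\log\log(1/\varepsilon)/C}$.
\end{enumerate}
\end{corollary}

These statements compare with earlier work as follows.
\begin{enumerate}[(1)]
\item At high accuracy, the exponent of $1/\varepsilon$ in~\cite{CH25} drops from $C\log d$ to at most $2$. The price is a factor $d^{d+o(d)}$, and it cannot be avoided.
\item The bound $d^{C|\log\varepsilon|}$ is optimal up to the value of $C$ at $d=\lfloor|\log\varepsilon|/(2C_*)\rfloor$. For the Neumann problem, it stays optimal in this sense up to any fixed power of $|\log\varepsilon|$.
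\item Theorem~\ref{thm:reg}(1) needs no smallness condition of the kind used in~\cite{CHYZ26,CLT26}. Since $\kappa$ and $\ell$ may be arbitrarily close to $1$, part~(2) shows that on the cube, smallness of each entry does not give a dimension-free constant.
\end{enumerate}

The mixed spaces $\CB_{i,j}^1$ enter~\cite{CH25} for technical reasons. The next proposition shows that the off-diagonal entries are in fact the source of the superpolynomial growth.

\begin{proposition}
\label{prop:diag}
If a problem in $\CP_X(d)$ has diagonal $A$, then for $0<\varepsilon<1/2$ its solution is within $\varepsilon$ in $H^1(\Omega)$ of a cosine network of width at most $\varepsilon^{-C}$.
\end{proposition}

\section{Proof of the Main Results}
\label{sec:proofs}
Let $\BT\coloneqq(\BR/2\BZ)^d$, with its uniform probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\BT)$, and set
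\[
\widehat v(k)\coloneqq\langle v,e_k\rangle,\qquad\|v\|_{\CA}\coloneqq\sum_{k\in\BZ^d}|\widehat v(k)|.
\]
For $\zeta\in\{\pm1\}^d$, the vector $\zeta\circ k$ is the entrywise product.

A function $v$ in $\CB_s^m$, $\CB_c^m$ or $\CB_{i,j}^m$ extends to $\BT$ through its series. Each basis function is a combination of the distinct exponentials $e_{\zeta\circ k}$, with coefficients of equal modulus whose moduli sum to one. Therefore
\begin{equation}\label{eq:parity}
|\widehat v(\zeta\circ k)|=|\widehat v(k)|,\qquad\|v\|_{\CB^m}=\sum_{k\in\BZ^d}|\widehat v(k)|(1+\pi^m|k|^m).
\end{equation}
In particular $\|f\|_{\CB_X^0}=2\|f\|_{\CA}$, and the $\CB_e^m$-norm is at most each of the other three norms.

\begin{lemma}[Reflection]
\label{lem:reflect}
For a problem in $\CP_X(d)$, the extended coefficients satisfy Assumption~\ref{ass:data}(1) on $\BT$. The unique solution in $H^1(\BT)$ of $\CL u=f$ is odd in each variable if $X=D$, and even in each variable if $X=N$. Its restriction to $\Omega$ is $u^*$.
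\end{lemma}
The proof is in Appendix~\ref{app}. We denote the periodic solution by $u^*$ as well.

\subsection{Step 1: Weighted Estimates in Frequency}
Set
\[
\Lambda\coloneqq16\ell d,\qquad\rho\coloneqq\Lambda\sqrt d,\qquad A^0\coloneqq\sum_{|m|\le\Lambda}\widehat A(m)e_m,\qquad A^1\coloneqq A-A^0.
\]
By~\eqref{eq:parity},
\begin{equation}\label{eq:tail}
\|A^1_{ij}\|_{\CA}\le\ell/\Lambda,\qquad\|\partial_iA^1_{ij}\|_{\CA}\le\ell,\qquad\|c\|_{\CA}\le\ell.
\end{equation}
For $\theta\in\{\pm1/\Lambda\}^d$, let $E_\theta$ be the Fourier multiplier $e_k\mapsto e^{\theta^\top k}e_k$, and put $A^\theta\coloneqq E_\theta A^0$. Although $|\theta|=\sqrt d/\Lambda$, parity makes the effect of $E_\theta$ on each entry of $A^0$ only of order $1/\Lambda$.

\begin{lemma}
\label{lem:strip}
At every point of $\BT$, we have $\operatorname{Re}(\overline\xi^\top A^\theta\xi)\ge\frac12|\xi|^2$ for $\xi\in\mathbb C^d$, and $|\nabla A^\theta_{ij}|\le2\ell$.
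\end{lemma}
\begin{proof}
Fix $|m|\le\Lambda$, and let $Z_m\coloneqq\theta^\top(\zeta\circ m)$ with $\zeta$ uniform on $\{\pm1\}^d$. For real $t$,
\[
1\le\BE e^{tZ_m}=\prod_i\cosh(tm_i/\Lambda)\le e^{t^2|m|^2/(2\Lambda^2)}.
\]
Hence $\BE e^{Z_m}\le2$ and
\[
\BE(e^{Z_m}-1)^2\le e^{2|m|^2/\Lambda^2}-1\le9|m|^2/\Lambda^2.
\]
By~\eqref{eq:parity}, we may average over $\zeta$ in sums weighted by $|\widehat A_{ij}(m)|$. This gives
\begin{align*}
|A^\theta_{ij}-A^0_{ij}|&\le\sum_{|m|\le\Lambda}|\widehat A_{ij}(m)|\,\BE|e^{Z_m}-1|\le\frac{3\ell}{\pi\Lambda},\\
|\nabla A^\theta_{ij}|&\le\sum_{|m|\le\Lambda}\pi|m|\,|\widehat A_{ij}(m)|\,\BE e^{Z_m}\le2\ell.
\end{align*}
Together with~\eqref{eq:tail}, the first line bounds the operator norm of $A^\theta-A$ by $2\ell d/\Lambda=1/8$. Since $A\ge I$, the lemma follows.
\end{proof}

We work in finite dimensions, so that all norms below are finite. Fix $R>0$, let $V\coloneqq\operatorname{span}\{e_k:|k|\le R\}$, and let $\Pi$ be the orthogonal projection onto $V$. For $v\in V$ and $z\in\BZ^d$, define
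\[
\CL_0v\coloneqq-\Pi\,\nabla\cdot(A^0\nabla v)+\rho^2v
\]
and
\begin{equation}\label{eq:znorm}
\|v\|_{(z)}^2\coloneqq\sum_k|\widehat v(k)|^2\prod_{i=1}^d\cosh\frac{2(k_i-z_i)}{\Lambda}
=2^{-d}\sum_\theta e^{-2\theta^\top z}\|E_\theta v\|_2^2.
\end{equation}
For gradients and Hessians, we sum the squared norms of the entries. Then $\|D^2v\|_{(z)}=\|\Delta v\|_{(z)}$.

\begin{lemma}
\label{lem:energy}
The operator $\CL_0$ is invertible on $V$. If $y=\CL_0v$, then for every $z\in\BZ^d$,
\[
\rho^2\|v\|_{(z)}\le\|y\|_{(z)},\qquad\rho\|\nabla v\|_{(z)}\le\|y\|_{(z)},\qquad\|D^2v\|_{(z)}\le4\|y\|_{(z)}.
\]
\end{lemma}
\begin{proof}
The map $E_\theta$ is multiplicative on trigonometric polynomials and commutes with $\Pi$ and with derivatives. Thus $v_\theta\coloneqq E_\theta v$ and $y_\theta\coloneqq E_\theta y$ satisfy
\[
-\Pi\,\nabla\cdot(A^\theta\nabla v_\theta)+\rho^2v_\theta=y_\theta.
\]
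Testing with $v_\theta$ and using Lemma~\ref{lem:strip}, we get
\[
\tfrac12\|\nabla v_\theta\|_2^2+\rho^2\|v_\theta\|_2^2\le\|y_\theta\|_2\|v_\theta\|_2.
\]
So $\rho^2\|v_\theta\|_2\le\|y_\theta\|_2$ and $\rho\|\nabla v_\theta\|_2\le\|y_\theta\|_2$. In particular $\CL_0$ is injective, hence invertible.

Next test with $-\Delta v_\theta\in V$. The leading term becomes
\[
\sum_l\bigl\langle A^\theta\nabla\partial_lv_\theta+(\partial_lA^\theta)\nabla v_\theta,\ \nabla\partial_lv_\theta\bigr\rangle,
\]
and $\sum_{l,i,j}|\partial_lA^\theta_{ij}|^2\le(2\ell d)^2\le\rho^2$. Taking real parts gives
\[
\tfrac12\|D^2v_\theta\|_2^2\le\bigl(\|y_\theta\|_2+\rho\|\nabla v_\theta\|_2\bigr)\|D^2v_\theta\|_2\le2\|y_\theta\|_2\|D^2v_\theta\|_2.
\]
Square the three estimates and sum over $\theta$ as in~\eqref{eq:znorm}.
\end{proof}

Multiplication by the high modes of $A$ is not controlled in any single norm $\|\cdot\|_{(z)}$, but it only moves the center $z$. We therefore combine all centers:
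\[
\|v\|_*\coloneqq\inf\Bigl\{\sum_z\|v_z\|_{(z)}:\ v=\sum_zv_z\text{ a finite sum},\ v_z\in V\Bigr\}.
\]

\begin{lemma}
\label{lem:amalgam}
For $v\in V$, $z\in\BZ^d$ and any $h$ with $\|h\|_{\CA}<\infty$,
\[
\|v\|_*\le\|v\|_{\CA}\le(2\Lambda)^{d/2}\|v\|_*,\qquad\|\Pi(hv)\|_*\le\|h\|_{\CA}\|v\|_{(z)}.
\]
\end{lemma}
\begin{proof}
The first inequality follows from $\|e_k\|_{(k)}=1$. For the second, apply the Cauchy--Schwarz inequality to each $v_z$ and use
\[
\sum_{p\in\BZ}\frac1{\cosh(2p/\Lambda)}\le1+\frac{\pi\Lambda}2\le2\Lambda.
\]
The third follows from $\|\Pi(e_mv)\|_{(z+m)}\le\|v\|_{(z)}$ by summing over the modes of $h$. Only those with $|m|\le2R$ contribute.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:reg}(1)}]
Let $u_R\in V$ be the Galerkin solution, defined by $\Pi\CL u_R=\Pi f$. Coercivity gives $\|u_R\|_2\le\|f\|_2\le\|f\|_{\CA}$. Let $Q$ be the projection onto the modes with $\pi|k|\le4\rho$. Then $y_R\coloneqq\CL_0u_R$ satisfies
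\begin{equation}\label{eq:fixed}
y_R=\Pi f+\rho^2Qu_R+\CT y_R,
\end{equation}
where, for $y\in V$ and $v=\CL_0^{-1}y$,
\[
\CT y\coloneqq\Pi\bigl[\nabla\cdot(A^1\nabla v)-cv\bigr]+\rho^2(I-Q)v.
\]

\medskip\noindent\textbf{Estimating $\CT$.}
On the range of $I-Q$ we have $\rho^2\le\pi^2|k|^2/16$. Hence~\eqref{eq:tail} and Lemmas~\ref{lem:energy} and~\ref{lem:amalgam} give, for every $z$,
\begin{align*}
\|\CT y\|_*&\le\frac\ell\Lambda\sum_{i,j}\|\partial_{ij}v\|_{(z)}+\ell d\sum_j\|\partial_jv\|_{(z)}+\ell\|v\|_{(z)}+\frac1{16}\|\Delta v\|_{(z)}\\
&\le\Bigl(\frac{4\ell d}\Lambda+\frac{\ell d^{3/2}}\rho+\frac\ell{\rho^2}+\frac14\Bigr)\|y\|_{(z)}\le\frac34\|y\|_{(z)}.
\end{align*}
Applying this to each piece of a decomposition of $y$ yields $\|\CT y\|_*\le\frac34\|y\|_*$.

\medskip\noindent\textbf{Estimating the low modes.}
If $\pi|k|\le4\rho$, then $\prod_i\cosh(2k_i/\Lambda)\le e^{2|k|^2/\Lambda^2}\le e^{4d}$. So
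\[
\|Qu_R\|_*\le\|Qu_R\|_{(0)}\le e^{2d}\|f\|_{\CA}.
\]

It now follows from~\eqref{eq:fixed} that $\|y_R\|_*\le8\rho^2e^{2d}\|f\|_{\CA}$. By Lemma~\ref{lem:energy}, the operator $(I-\Delta)\CL_0^{-1}$ has norm at most $5$ for each $\|\cdot\|_{(z)}$, and hence for $\|\cdot\|_*$. Thus
\[
\sum_k(1+\pi^2|k|^2)|\widehat{u_R}(k)|=\|(I-\Delta)u_R\|_{\CA}\le40\rho^2e^{2d}(2\Lambda)^{d/2}\|f\|_{\CA}.
\]
As $R\to\infty$, we have $u_R\to u^*$ in $H^1(\BT)$ by C\'ea's lemma, so Fatou's lemma gives the same bound for $u^*$. By Lemma~\ref{lem:reflect}, the Fourier series of $u^*$ is a sine series if $X=D$ and a cosine series if $X=N$. The result follows from~\eqref{eq:parity} and the values of $\Lambda$ and $\rho$.
\end{proof}

\subsection{Step 2: From Ridge Sums to Sparse Fourier Sums}
We call a function \emph{$\frac12$-periodic} if it has period $1/2$ in each variable. Its Fourier coefficients are then supported on $4\BZ^d$.

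\begin{lemma}
\label{lem:hankel}
Let $v\in L^2(\BT)$ be $\frac12$-periodic, and let $P=P_0^d$ with $P_0\subset\BZ$ finite and nonempty. Let $G(x)=\sum_{j=1}^nh_j(w_j^\top x)$ with $h_j\in L^2_{\mathrm{loc}}(\BR)$. Then
\[
\|v-G\|_{L^2(\Omega)}^2\ge2^{-d}\min_{J\subseteq P,\ |J|\le n'}\ \sum_{p\in P\setminus J}|\widehat v(4p)|^2,\qquad n'\coloneqq nd|P_0|.
\]
If every $h_j$ is a sinusoid, the same holds with $n'=2n$.
\end{lemma}
\begin{proof}
Let $x$ and $y$ be independent and uniform on $(0,1/2)^d$. For $\varphi\in L^2(\Omega)$, define the matrix
\[
H(\varphi)_{p,p'}\coloneqq\BE\bigl[\varphi(x+y)\,e_{-4p}(x)\,e_{-4p'}(y)\bigr],\qquad p,p'\in P.
\]
The functions $e_{4p}$ are orthonormal for this distribution. By Bessel's inequality, the Frobenius norm satisfies
\begin{equation}\label{eq:bessel}
\|H(\varphi)\|_F^2\le\BE|\varphi(x+y)|^2\le2^d\|\varphi\|_{L^2(\Omega)}^2.
\end{equation}
The matrix $H(v)$ is diagonal, with entries $\widehat v(4p)$. By the Eckart--Young theorem and~\eqref{eq:bessel}, it suffices to show that $\operatorname{rank}H(G)\le n'$.

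For $t\in\BR$ and $w\in\BR^d$, we have $H(e^{\ii tw^\top\cdot})=\beta(t)\beta(t)^\top$, where $\beta(t)_p\coloneqq\BE e^{\ii(tw-4\pi p)^\top x}$. This settles the case of sinusoids, and the case $w=0$. Now fix $w\ne0$. For all but finitely many $t$,
\[
\beta(t)_p=\prod_{i:\,w_i\ne0}\frac{2(e^{\ii tw_i/2}-1)}{\ii(tw_i-4\pi p_i)}\ \prod_{i:\,w_i=0}1_{\{p_i=0\}}.
\]
The numerators do not depend on $p$. After clearing denominators, $\beta(t)$ is a scalar multiple of a vector-valued polynomial in $t$ of degree at most $d(|P_0|-1)$. By continuity, all the vectors $\beta(t)$ therefore lie in one subspace $V_w$ of dimension at most $d|P_0|$.

The exponentials $e^{\ii t\cdot}$ span a dense subspace of $L^2$ of the interval $w^\top\overline\Omega$. The map $h\mapsto H(h(w^\top\cdot))$ is continuous on this space, by~\eqref{eq:bessel} and because the image of Lebesgue measure on $\Omega$ under $x\mapsto w^\top x$ has a bounded density. Hence the columns of $H(h(w^\top\cdot))$ lie in $V_w$ for every $h\in L^2_{\mathrm{loc}}(\BR)$. Summing over the $n$ terms bounds the rank.
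\end{proof}

\subsection{Step 3: A Rank-One Perturbation}
This subsection proves the following statement.

\begin{proposition}
\label{prop:hard}
There is a constant $C_*=C_*(\kappa,\ell)>0$ with the following property. Let $d\ge2$, let $r$ be even with $2\le r\le2+\log_3d$, and let $q\ge1$ be an integer. Set
\[
\varepsilon_q\coloneqq e^{-C_*dr}q^{-1-d/2},\qquad n_q\coloneqq e^{-C_*dr}d^{\frac{dr}{r+1}}q^d.
\]
For each $X\in\{D,N\}$, there is a problem in $\CP_X(d)$ such that $\|u^*-G\|_{H^1(\Omega)}>\varepsilon_q$ for every cosine network $G$ of width at most $n_q$, and for every ridge sum $G$ of width at most $n_q/q$.
\end{proposition}

The idea is as follows. For a wave traveling in the direction $\one=(1,\dots,1)$, the equation sees the scalar $\one^\top A\one/d$. This sum of $d^2$ entries divided by $d$ can have Barron norm of order $d$ while staying between $1$ and $\kappa$. Its reciprocal is the amplitude of the solution, and we arrange for it to correlate with a function that has a flat spectrum on nearly $d^d$ frequencies.

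\subsubsection{The Data}
Let $\mu\in\{1,2,4,\dots\}$ be the largest power of two with $(3\mu)^{r+1}\le27d$. It exists because $r\le2+\log_3d$. Put $\nu\coloneqq3\mu$ and $L\coloneqq\nu^r$. Then
\begin{equation}\label{eq:mu}
8\mu\ge d^{1/(r+1)},\qquad9\le L\le9d.
\end{equation}
By the Rudin--Shapiro construction~\cite{Rud59}, there are signs $\eta_1,\dots,\eta_\mu$ such that $|\sum_a\eta_az^a|\le\sqrt{2\mu}$ for $|z|=1$. Hence
\[
\phi(t)\coloneqq\frac1{\sqrt{2\mu}}\sum_{a=1}^\mu\eta_a\sin(4\pi at)\qquad\text{satisfies}\quad|\phi|\le1.
\]
Let $\delta\coloneqq\min\{1,\kappa-1,(\ell-1)/42\}$. For signs $\sigma_{is}\in\{\pm1\}$ to be chosen later, define $g=(g_1,\dots,g_d)^\top$ and the coefficients by
\begin{equation}\label{eq:A}
g_i(x)\coloneqq\frac1r\sum_{s=0}^{r-1}\sigma_{is}\phi(\nu^sx_i),\qquad A\coloneqq(1+\delta)I-\frac\delta d\,gg^\top,\qquad c\coloneqq1.
\end{equation}
For an integer $K\ge qL$, also to be chosen later, let $\mathcal K\coloneqq K\one+L\{0,\dots,q-1\}^d$ and
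\[
f\coloneqq\frac1{2q^d}\sum_{p\in\mathcal K}S_{4p}\quad\text{if }X=D,\qquad f\coloneqq\frac1{2q^d}\sum_{p\in\mathcal K}C_{4p}\quad\text{if }X=N.
\]

We check that this problem belongs to $\CP_X(d)$ for every choice of signs. Clearly $\|f\|_{\CB_X^0}=\|c\|_{\CB_c^2}=1$. Since $|g|^2\le d$, the eigenvalues of $A$ lie in $[1,1+\delta]$. Each $g_i$ is a sine polynomial in $x_i$ with $\|g_i\|_{\CA}\le\sqrt{\mu/2}$, and its modes satisfy $|k|\le4L/3$. So $g_i^2\in\CB_c^1$ and $g_ig_j\in\CB_{i,j}^1$ for $i\ne j$, with norms at most
\[
\frac\mu2\Bigl(1+\frac{8\pi L}3\Bigr)\le\frac32\nu^{r+1}\le41d.
\]
Thus every entry of $A$ has norm at most $1+42\delta\le\ell$. All the data are $\frac12$-periodic, and by uniqueness so is $u^*$.

\subsubsection{The Leading Term of the Solution}
For $\zeta\in\{\pm1\}^d$, set
\[
F\coloneqq q^{-d/2}\sum_{p\in\mathcal K-K\one}e_{4p},\qquad\Phi_\zeta(x)\coloneqq e_{4K\zeta}(x)F(\zeta\circ x),\qquad b_\zeta\coloneqq\frac d{\zeta^\top A\zeta}.
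\]
Then $\|\Phi_\zeta\|_2=1$ and $\frac12\le b_\zeta\le1$. Expanding the sines or cosines gives
\begin{equation}\label{eq:f}
f=\lambda\sum_\zeta\chi_\zeta\Phi_\zeta,\qquad\lambda\coloneqq2^{-d-1}q^{-d/2},\quad|\chi_\zeta|=1.
\end{equation}
By~\eqref{eq:mu} and Bernstein's inequality, the derivatives of $g_i$ up to order three are bounded by $d^C$. The same therefore holds for $A_{ij}$ and $b_\zeta$. Here and below, $C$ does not depend on $r$, $q$, $K$ or the signs.

\begin{lemma}
\label{lem:wkb}
Let $\tau\coloneqq\lambda/(4\pi Kd)$ and $v\coloneqq\tau^{-1}\partial_1u^*$. Then
\[
\Bigl\|v-\ii\sum_\zeta\zeta_1\chi_\zeta b_\zeta\Phi_\zeta\Bigr\|_2\le2^dd^C\frac qK.
\]
\end{lemma}
\begin{proof}
Fix $\zeta$, drop it from the notation, and put $\omega^2\coloneqq16\pi^2K^2d$. Every mode $e_{4p}$ of $\Phi$ satisfies $K\le\zeta_ip_i<K+qL\le2K$ for all $i$. Consequently
\[
-\partial_{ij}\Phi=16\pi^2K^2\zeta_i\zeta_j\Phi+\Phi^{ij},\qquad\|\Phi^{ij}\|_2\le48\pi^2KqL,\qquad\|\partial_j\Phi\|_2\le8\pi K,
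\]
where $\Phi^{ij}$ uses only the modes of $\Phi$. Since $b\,\zeta^\top A\zeta=d$, the product rule gives
\[
\CL(b\Phi)-\omega^2\Phi=\sum_{i,j}bA_{ij}\Phi^{ij}-\sum_{i,j}(2A_{ij}\partial_ib+b\,\partial_iA_{ij})\,\partial_j\Phi+(\CL b)\Phi.
\]
The functions $\Phi^{ij}$, $\partial_j\Phi$ and $\Phi$ have only modes of length at least $K$, so their $H^{-1}(\BT)$-norms are at most $CqL$. Their coefficients on the right-hand side have $W^{1,\infty}$-norm at most $d^C$. Multiplication by such a coefficient has norm at most $d^C$ on $H^1(\BT)$, and by duality on $H^{-1}(\BT)$. Therefore
\[
\|\CL(\omega^{-2}b\Phi)-\Phi\|_{H^{-1}(\BT)}\le d^CqK^{-2}.
\]
Summing over $\zeta$ and using~\eqref{eq:f} and coercivity, we obtain
\[
\Bigl\|u^*-\lambda\omega^{-2}\sum_\zeta\chi_\zeta b_\zeta\Phi_\zeta\Bigr\|_{H^1(\BT)}\le\lambda2^dd^CqK^{-2}.
\]
Finally, $\|\partial_1(b_\zeta\Phi_\zeta)-4\pi\ii K\zeta_1b_\zeta\Phi_\zeta\|_2\le d^Cq$ and $4\pi K\lambda\omega^{-2}=\tau$. Dividing by $\tau$ completes the proof.
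\end{proof}

\subsubsection{Correlation with a Flat Spectrum}
Define the test functions
\[
\psi(x)\coloneqq\prod_{i=1}^d\prod_{s=0}^{r-1}\phi(\nu^sx_i),\qquad\Psi\coloneqq\psi\,\Phi_\one.
\]
They do not depend on the signs $\sigma_{is}$. Because $\nu>2\mu$, the integers
\[
K+j\nu^r+\sum_{s=0}^{r-1}a_s\nu^s,\qquad0\le j<q,\quad1\le|a_s|\le\mu,
\]
are distinct. Call their set $P_0$, so that $|P_0|=q(2\mu)^r\le9dq$. The modes of $\Psi$ are exactly the $e_{4p}$ with $p\in P\coloneqq P_0^d$, and
\begin{equation}\label{eq:flat}
|\widehat\Psi(4p)|=q^{-d/2}(8\mu)^{-dr/2}\quad\text{for }p\in P,\qquad\|\Psi\|_2^2=4^{-dr}.
\end{equation}

\begin{lemma}
\label{lem:corr}
Let $\gamma\coloneqq\frac12(\delta/2)^{dr/2}(4e)^{-dr}$. There is a choice of signs for which $|\langle b_\one\Phi_\one,\Psi\rangle|\ge\gamma$. For every choice of signs and every $\zeta\ne\one$, we have $|\langle b_\zeta\Phi_\zeta,\Psi\rangle|\le d^Cq/K$.
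\end{lemma}
\begin{proof}
Write $Y_{is}\coloneqq\sigma_{is}\phi(\nu^sx_i)$ and $Y\coloneqq(dr)^{-1}\sum_{i,s}Y_{is}$. By~\eqref{eq:A},
\[
b_\one=\frac1{1+\delta-\delta Y^2}=\sum_{t=0}^\infty\frac{\delta^t}{(1+\delta)^{t+1}}Y^{2t},
\]
and the series converges uniformly. Let the signs be independent and uniform. At each fixed $x$, a monomial in the $Y_{is}$ has expectation zero unless all its exponents are even, in which case the expectation is nonnegative. So $\BE[Y^{2t}\prod_{i,s}Y_{is}]\ge0$ for all $t$. For $2t=dr$, which is possible because $r$ is even,
\[
\BE\Bigl[Y^{dr}\prod_{i,s}Y_{is}\Bigr]=\frac{(dr)!}{(dr)^{dr}}\,\psi^2\ge e^{-dr}\psi^2.
\]
Now $\prod_{i,s}Y_{is}=\psi\prod_{i,s}\sigma_{is}$ and $\langle b_\one\Phi_\one,\Psi\rangle=\int_\BT b_\one\psi|F|^2$. Keeping only the term $2t=dr$ and using~\eqref{eq:flat}, we get
\[
\BE\Bigl[\langle b_\one\Phi_\one,\Psi\rangle\prod_{i,s}\sigma_{is}\Bigr]\ge\frac12\Bigl(\frac\delta2\Bigr)^{dr/2}e^{-dr}\int_\BT\psi^2|F|^2=\gamma.
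\]
This proves the first claim.

For the second, choose $i$ with $\zeta_i=-1$ and write
\[
\langle b_\zeta\Phi_\zeta,\Psi\rangle=\int_\BT e_{4K(\zeta-\one)}(x)\,b_\zeta(x)\psi(x)F(\zeta\circ x)\overline{F(x)}.
\]
One integration by parts in $x_i$ gains the factor $(8\pi K)^{-1}$. The claim follows from $\|F\|_2=1$, $\|\partial_iF\|_2\le4\pi qL$, $|b_\zeta\psi|\le1$ and $|\partial_i(b_\zeta\psi)|\le d^C$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:hard}}]
Note that $e^{-Cdr}\le\gamma\le1$. Take $K\coloneqq q\lceil e^{C'dr}\rceil$, with $C'=C'(\kappa,\ell)$ so large that $K\ge qL$ and that the errors in Lemmas~\ref{lem:wkb} and~\ref{lem:corr}, summed over $\zeta$, total at most $\gamma/2$. With the signs of Lemma~\ref{lem:corr}, the function $v=\tau^{-1}\partial_1u^*$ then satisfies
\[
\|v\|_2\le2^{d+1},\qquad|\langle v,\Psi\rangle|\ge\gamma/2.
\]
Let $J\subseteq P$ have at most
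\[
n_*\coloneqq4^{-d-3}\gamma^2q^d(8\mu)^{dr}
\]
elements. By~\eqref{eq:flat} and the Cauchy--Schwarz inequality, the modes in $J$ contribute at most $\gamma/4$ to $|\langle v,\Psi\rangle|$. Since $\|\Psi\|_2\le1$, it follows that
\[
\sum_{p\in P\setminus J}|\widehat v(4p)|^2\ge(\gamma/4)^2.
\]

Let $G$ be a ridge sum of width $n$. Then $\tau^{-1}\partial_1G$ is a sum of $n$ ridge functions with profiles in $L^2_{\mathrm{loc}}(\BR)$, and these are sinusoids if $G$ is a cosine network. Suppose that $9d^2qn\le n_*$, or that $G$ is a cosine network and $2n\le n_*$. Lemma~\ref{lem:hankel} gives
\[
\|u^*-G\|_{H^1(\Omega)}\ge\tau\|v-\tau^{-1}\partial_1G\|_{L^2(\Omega)}\ge2^{-d/2}\tau\gamma/4\ge e^{-Cdr}q^{-1-d/2}.
\]
By~\eqref{eq:mu}, we also have $n_*\ge e^{-Cdr}d^{dr/(r+1)}q^d$. Any sufficiently large $C_*$ therefore has the stated property.
\end{proof}

\subsection{Completion of the Proofs}
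We use Maurey's lemma~\cite{Pis81,Bar93}: a point in the closed convex hull of a subset of a Hilbert space with norms at most $Z$ is within $Z/\sqrt n$ of a convex combination of $n$ of its elements.

\begin{lemma}
\label{lem:maurey}
Suppose that $v=\sum_ka_ke_k$ in $L^2(\Omega)$ is real-valued and that $Z\coloneqq\sum_k|a_k|(1+\pi^2|k|^2)^{1/2}$ is finite. Then $\|v\|_{H^1(\Omega)}\le Z$. For each $n\ge1$, there is a cosine network $G$ of width $n$ with $\|v-G\|_{H^1(\Omega)}\le Z/\sqrt n$.
\end{lemma}
\begin{proof}
Taking real parts writes $v$ as a countable convex combination of the functions
\[
Z(1+\pi^2|k|^2)^{-1/2}\cos(\pi k^\top x+\arg a_k).
\]
Each has $H^1(\Omega)$-norm at most $Z$, so Maurey's lemma applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:reg}(2)}]
Take the problem of Proposition~\ref{prop:hard} with $q=1$. For any expansion of $u^*$ in the exponentials $e_k$, Lemma~\ref{lem:maurey} gives
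\[
Z\ge\varepsilon_1\max\{1,\lfloor n_1\rfloor\}^{1/2}\ge\varepsilon_1\sqrt{n_1/2}.
\]
Hence $\|u^*\|_{\CB_e^2}\ge e^{-Cdr}d^{dr/(2r+2)}$. Choose $r$ as in Remark~\ref{rmk:r}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:width}}]
(1). Let $M\coloneqq(Cd)^{d/2}\ge1$ be the bound in Theorem~\ref{thm:reg}(1), and put $R\coloneqq(M/\varepsilon)^{2/(d+2)}$. The modes of $u^*$ with $|k|\le R$ form a cosine network of width at most $(3R)^d$. The remaining modes satisfy Lemma~\ref{lem:maurey} with $Z\le M/R$. With $\lceil R^d\rceil$ further neurons, the error is at most $MR^{-1-d/2}=\varepsilon$. The total width is at most $(3^d+2)M^2\varepsilon^{-2d/(d+2)}$.

For ReLU networks we use~\cite[Theorem~3.11]{CH25}. It states that any $v\in\CB_X^2$ is within
\[
(64d^2+48d+4)^{1/2}\,\|v\|_{\CB_X^2}\,n^{-1/2}
\]
in $H^1(\Omega)$ of a constant plus a ReLU network of width $n$. The constant costs one more neuron. Apply this to $v=u^*$.

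\medskip\noindent(2). Put $t\coloneqq(e^{-C_*dr}/\varepsilon)^{2/(d+2)}\ge1$ and $q\coloneqq\lfloor t\rfloor\ge t/2$. Then $\varepsilon_q\ge\varepsilon$, so Proposition~\ref{prop:hard} gives $W_X^{\cos}>n_q$ and $W_X^{\mathrm{ridge}}>n_q/q$. Finally, for $j\in\{d-1,d\}$,
\[
q^j\ge2^{-d}e^{-2C_*dr}\varepsilon^{-2j/(d+2)}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
(1). The upper bound is Theorem~\ref{thm:width}(1). Each fixed even $r\ge2$ is eventually admissible in Theorem~\ref{thm:width}(2), which gives
\[
\log W_X\ge\Bigl(\frac r{r+1}-o(1)\Bigr)d\log d+(2-o(1))|\log\varepsilon|.
\]
Let $r\to\infty$.

\medskip\noindent(2). Since $\|S_k\|_{L^2(\Omega)}=2^{-d/2}$, coercivity gives
\[
\|u^*\|_{H^1(\Omega)}\le\|f\|_{L^2(\Omega)}\le2^{-d/2-1}.
\]
So the zero network suffices for $d\ge2\log_2(1/\varepsilon)$. For smaller $d$, Theorem~\ref{thm:width}(1) gives the upper bound. For the lower bound, apply Theorem~\ref{thm:width}(2) with $r=2$ in dimension $d_\varepsilon\coloneqq\lfloor|\log\varepsilon|/(2C_*)\rfloor$. For small $\varepsilon$ and both boundary conditions, it gives
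\begin{equation}\label{eq:deps}
W_X(d_\varepsilon,\varepsilon)\ge e^{-2Cd_\varepsilon}d_\varepsilon^{\,2d_\varepsilon/3}\ge\varepsilon^{-\log\log(1/\varepsilon)/(4C_*)}.
\end{equation}

\medskip\noindent(3). By~\eqref{eq:deps}, it suffices to show that $W_N(d,\varepsilon)$ is nondecreasing in $d$. Extend a Neumann problem by one variable, replacing $A$ by $\operatorname{diag}(A,1)$ and keeping $c$ and $f$. The new problem lies in $\CP_N(d+1)$, and its solution is $u^*$, independent of the new variable. By Fubini's theorem, a network with error at most $\varepsilon$ has error at most $\varepsilon$ on some slice $x_{d+1}=\text{const}$. On that slice it is a network of the same type and width.
\end{proof}

\section{Conclusion and Future Directions}
Under the assumptions of~\cite{CH25}, the solution gains two Barron derivatives, with a worst-case constant $d^{d/2+o(d)}$. At high accuracy, the square of this constant appears in the width that a two-layer network needs, whatever its activation in $H^1_{\mathrm{loc}}$ and its weights. For the Dirichlet problem, the best dimension-free width is $\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$.

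Some gaps remain. The two bounds in Theorem~\ref{thm:reg} differ by a factor $\exp(\mathcal O(d\sqrt{\log d}))$. For ReLU networks in fixed dimension, we locate the exponent of $1/\varepsilon$ only between $2(d-1)/(d+2)$ and $2$. We do not describe how the Dirichlet width falls to zero as $d$ passes from $|\log\varepsilon|/(2C_*)$ to $2\log_2(1/\varepsilon)$. Our Neumann lower bound does not match the bound of~\cite{CH25} once $d$ exceeds every power of $|\log\varepsilon|$. Finally, Lemma~\ref{lem:hankel} is specific to one hidden layer, and we make no claim about deeper networks.

\appendix
\section{Omitted Proofs in Sections~\ref{sec:results} and~\ref{sec:proofs}}
\label{app}

\subsection{Proof of Lemma~\ref{lem:reflect}}
Let $\chi(\zeta)\coloneqq\prod_i\zeta_i$ if $X=D$, and $\chi(\zeta)\coloneqq1$ if $X=N$. The extended data are continuous and satisfy
\[
A_{ij}(\zeta\circ x)=\zeta_i\zeta_jA_{ij}(x),\qquad c(\zeta\circ x)=c(x),\qquad f(\zeta\circ x)=\chi(\zeta)f(x).
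\]
Thus $A(\zeta\circ x)$ is orthogonally conjugate to $A(x)$, and the ellipticity bounds hold on $\BT$. The Lax--Milgram theorem gives a unique periodic solution $u$. The function $\chi(\zeta)u(\zeta\circ x)$ solves the same equation, so it equals $u$.

Restriction to $\Omega$ maps the functions in $H^1(\BT)$ with this parity bijectively onto $H_0^1(\Omega)$ if $X=D$, and onto $H^1(\Omega)$ if $X=N$. For a test function $\varphi$ with this parity, the integrand $\nabla\varphi\cdot A\nabla u+cu\varphi-f\varphi$ is even in each variable. Its integral over $\Omega$ therefore equals its mean over $\BT$, which is zero. Hence $u|_\Omega=u^*$.\qed

\subsection{Proof of Proposition~\ref{prop:diag}}
We use the iteration of~\cite{CH25} on $\BT$:
\[
u_0=0,\qquad u_{t+1}=u_t-\kappa^{-1}(I-\Delta)^{-1}(\CL u_t-f).
\]
The operator $(I-\Delta)^{-1}\CL$ is self-adjoint on $H^1(\BT)$ with spectrum in $[1,\kappa]$, and $\|u^*\|_{H^1}\le1$. So $\|u_t-u^*\|_{H^1}\le(1-1/\kappa)^t$. The iterates have the parity of $u^*$, so this norm may be taken over $\Omega$.

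For diagonal $A$, the inequality $\sum_i|k_i|\le|k|^2$ for integer vectors gives
\[
\|\CL v\|_{\CA}\le\ell\sum_k\Bigl(\pi^2|k|^2+\pi\sum_i|k_i|+1\Bigr)|\widehat v(k)|\le2\ell\|(I-\Delta)v\|_{\CA}.
\]
By induction, $\|(I-\Delta)u_t\|_{\CA}\le(2+2\ell)^t$. Take $t=\lceil\kappa\log(2/\varepsilon)\rceil$, and apply Lemma~\ref{lem:maurey} to $u_t$ with accuracy $\varepsilon/2$.\qed

\end{document}
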